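# Polynomial-time separation of a superclass of the lifted flow pack and flow cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm that, for a given point, either finds a violated valid inequality for the single node fixed-charge flow polytope or proves that the point satisfies every lifted flow pack inequality. In time that is also polynomial in $k$, the same guarantee holds for all flow cover inequalities lifted with any valid superadditive function having at most $k$ linear pieces. The function need not be known, and the cut found need not belong to these classes. For a feasible, bounded mixed 0–1 program with a given list of single node relaxations, we compute, again in polynomial time, one cut per relaxation so that the LP bound is at least that given by all of these inequalities together.

## 1. Introduction

Consider a node with inflow arcs $N^+$, outflow arcs $N^-$ and demand $b$. With $N=N^+\cup N^-$, the single node fixed-charge flow set is

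$$S=\Big\{(x,y)\in\{0,1\}^N\times\mathbb R_+^N:\ \sum_{i\in N^+}y_i-\sum_{i\in N^-}y_i\le b,\quad y_i\le u_ix_i\ \ \forall i\in N\Big\}.$$

Rational data can be scaled, so we take $b$ and the capacities $u_i>0$ to be integers, encoded in binary. Rows of mixed 0–1 programs can be relaxed to this form, which makes $S$ a standard source of cutting planes.

The principal cuts are the flow cover inequalities of Padberg et al. [18] and Van Roy and Wolsey [21], and the complementary inequalities of Stallaert [20]. Sequence independent lifting [2,12,22] strengthens such cuts by means of a superadditive function. It yields the lifted flow cover inequalities of Gu et al. [11], the cover and reverse cover inequalities of Marchand and Wolsey [17], and the lifted flow pack inequalities of Atamtürk [1].

These classes are exponentially large, and in practice they are separated heuristically. Exact separation is NP-hard already for knapsack cover inequalities [15], and for extended cover, $(1,k)$-configuration and weight inequalities [8]. Kaparis and Letchford [14] give pseudo-polynomial algorithms for several knapsack classes. Carr et al. [6] and Faenza et al. [9] give approximate algorithms. Bienstock and Zuckerberg [4] separate the minimum knapsack inequalities with coefficients in $\{0,\dots,p\}$, for fixed $p$, within an additive error $\epsilon$ in time polynomial in the input and $1/\epsilon$. Bazzi et al. [3] imply weakened flow cover inequalities for single-demand facility location with an extended formulation of quasi-polynomial size. We know of no earlier polynomial-time algorithm with an exact guarantee for the lifted flow cover or lifted flow pack inequalities.

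We show that the full strength of these inequalities can be obtained in polynomial time if the cut returned may be any valid inequality for $S$. Separating a superclass is a familiar way around a difficult separation problem; see [10, Chapter 9] for clique inequalities and [16] for comb inequalities. Our algorithm is not tied to a particular lifting function. We define the *width* of a valid inequality, and handle all inequalities of width at most $k$ in time polynomial in $k$ and the input length. The following have polynomially bounded width:

- all lifted flow pack inequalities;
- flow cover inequalities, in their usual undominated form, lifted with any valid superadditive function that has polynomially many linear pieces;
- inequalities lifted with such a function from any seed inequality on a bounded number of arcs.

Section 2 defines width and proves these bounds. Section 3 presents the algorithm and its consequence for LP bounds. Section 4 discusses the limits of the results.

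## 2. The width of a valid inequality

Write $u(I)=\sum_{i\in I}u_i$, similarly for other vectors, and $a^+=\max\{a,0\}$. Assume $N\ne\emptyset$ and $S\neq\emptyset$. We regard the slack $y_0$ of the balance constraint as the flow on an additional inflow arc $0$ with capacity $u_0=b+u(N^-)$ and no binary variable. Let

$$E=N\cup\{0\},\qquad n=|E|,\qquad U=u(E)+1,\qquad \bar I=E\setminus I.$$

The state of arc $i\in N$ is $z_i=(x_i,y_i)$, and its integer states form the set
$$X_i=\{(0,0)\}\cup\{(1,y):y=0,\dots,u_i\}.$$
For the slack arc, $z_0=y_0$ and $X_0=\{0,\dots,u_0\}$. The net flow $\omega_i$ is $y_i$ on an inflow arc and $-y_i$ on an outflow arc, and $\omega_I=\sum_{i\in I}\omega_i$.

A *solution* is a point $z\in\prod_{i\in E}X_i$ with $\omega_E(z)=b$. The extreme points of $\operatorname{conv}(S)$ are integral. Hence an inequality is valid for $S$ if and only if all solutions satisfy it.

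Intervals of flow values consist of integers. Let
$$B_I=[-u(I\cap N^-),\,u(I\setminus N^-)],\qquad \Omega_I=B_I\cap(b-B_{\bar I}).$$
Every solution has $\omega_I(z)\in\Omega_I$. Also $\Omega_{\bar I}=b-\Omega_I$ and $|\Omega_I|\le U$. A function on an interval *has $k$ pieces* if the interval can be partitioned into at most $k$ intervals on each of which the function is affine. Jumps between pieces are allowed.

Fix a rooted binary tree of depth $\lceil\log_2n\rceil$ with leaf set $E$, and identify each node with the set of leaves below it. Let $\mathcal T$ consist of the nonroot nodes and their complements, so that $|\mathcal T|\le4n$. Every $I\in\mathcal T$ with $|I|>1$ has a designated *split* into two disjoint members of $\mathcal T$:

- A node splits into its children.
- The complement of a node of depth at least two splits into that node's sibling and the complement of its parent.

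The two children of the root are each other's complements, so this covers all cases. Repeated splitting reaches singletons within $2\lceil\log_2n\rceil$ levels.

We write an inequality as $f\ge0$, where $f=\sum_{i\in E}f_i$, each $f_i$ is an affine function of $z_i$, and $f_0$ is constant. Let $f_I=\sum_{i\in I}f_i$.

**Definition.** A *certificate* for $f$ is a family of functions $h_I:\Omega_I\to\mathbb R$, $I\in\mathcal T$, such that

$$h_{\{i\}}(\omega_i(z_i))\le f_i(z_i)\qquad\text{for } i\in E,\ z_i\in X_i, \tag{1}$$

$$h_{J\cup J'}(v+w)\le h_J(v)+h_{J'}(w)\qquad\text{for every split }(J,J'), \tag{2}$$

$$h_I(w)+h_{\bar I}(b-w)\ge0\qquad\text{for } I\in\mathcal T. \tag{3}$$

Each condition is imposed wherever all its terms are defined. The inequality $f\ge0$ has *width at most $k$* if it has a certificate in which every $h_I$ has $k$ pieces.

Redistributing the constant term of $f$ among the arcs only shifts the $h_I$ by constants, so it does not affect the width. A family defined for all $I\subseteq E$ gives a certificate if it satisfies (1), satisfies (2) for all disjoint pairs, and has $h_E(b)\ge0$. Our examples are of this kind, so the choice of tree is immaterial for them.

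We will use the value functions
$$\Phi_I(w)=\min\{f_I(z):\ z_i\in X_i\ (i\in I),\ \omega_I(z)\le w\},\qquad w\in\Omega_I. \tag{4}$$
They are finite, satisfy (1), and satisfy (2) for all disjoint pairs.

**Lemma 1.**

1. *An inequality with a certificate is valid, and every valid inequality has width at most $U$.*
2. *A nonnegative combination of $q\ge1$ inequalities of width at most $k$ has width at most $qk$.*
3. *Every inequality of width at most $k$ is a nonnegative combination of integral inequalities of width at most $k$ whose encoding lengths are polynomial in $k$ and that of $S$.*

**Proof.** For a solution $z$, induction with (1) and (2) gives $h_I(\omega_I(z))\le f_I(z)$. Then (3) gives $f(z)\ge0$. Conversely, if $f\geq 0$ is valid, the functions (4) satisfy $\Phi_E(b)\ge0$ and form a certificate. This proves part 1. For part 2, take the same combination of the certificates.

For part 3, place the constant term in $f_0$ and fix a partition of each $\Omega_I$ into at most $k$ intervals. Describe $h_I$ by a slope and an intercept on each interval. Conditions (1)–(3) then define a polyhedral cone of pairs $(f,h)$ in dimension $O(nk)$, with integer constraint coefficients of magnitude $O(U)$. This cone has integral generators of polynomial encoding length [19, Theorem 10.2]. Each generator is an inequality together with a certificate having $k$ pieces. $\square$

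Two elementary facts help in counting pieces. Call a function a *segment* if it is affine on an interval and $+\infty$ elsewhere. First, the minimum of $s$ segments has $O(s^2)$ pieces, since its formula changes only at endpoints and crossings. Second, the convolution
$$w\mapsto\min\{g_1(w_1)+\dots+g_q(w_q):\ w_1+\dots+w_q=w\}$$
of convex functions on bounded integer intervals is obtained by merging their increments in nondecreasing order. It is convex, and its number of pieces is at most the sum of theirs. In particular, a convolution of $q$ segments has $q$ pieces. Therefore, for fixed $q$, a convolution of $q$ arbitrary functions with $k$ pieces has $O(k^{2q})$ pieces.

### 2.1. Lifted flow pack inequalities

Let $C^+\subseteq N^+$ and $C^-\subseteq N^-$ satisfy $\mu=b-u(C^+)+u(C^-)>0$. Choose $L^+\subseteq N^+\setminus C^+$ and $L^-\subseteq N^-\setminus C^-$, and put
$$K=N^-\setminus(C^-\cup L^-),\qquad Q=\{i\in L^+\cup C^-:u_i>\mu\},\qquad r=|Q|.$$
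For $0\le j\le r$, let $W_j$ be the sum of the $j$ largest capacities in $Q$, and let $V_j=W_j-j\mu$. Put $V_j=V_r$ for $j>r$, and define
$$\psi(t)=\min_{j\ge0}\ \max\{V_j,\ t-j\mu\},\qquad t\in\mathbb R .$$

This continuous function is zero for $t\le0$. It has slope one between $W_j$ and $W_{j+1}-\mu$ for $0\le j<r$, and slope zero elsewhere. Thus $\psi(t)\le t^+$, the function $t-\psi(t)$ is nondecreasing, and $\psi(W_j-\mu)=V_j$ for $0\le j\le r$. Since $V_{j+j'}\le V_j+V_{j'}$, the function $\psi$ is subadditive. For $t\ge0$, $\phi(t)=t-\psi(t)$ is the function $\phi_{L^+\cup C^-}(t,\mu)$ of [1].

A *lifted flow pack inequality* has the form

$$\begin{aligned}&\sum_{i\in C^+}\big(y_i+\phi(u_i)(1-x_i)\big)+\sum_{i\in L^+}\big(y_i-\min\{u_i,\mu\}x_i\big)+\sum_{i\in C^-}(u_i-\mu)^+(1-x_i)\\&\qquad+\sum_{i\in L^-}(\alpha_iy_i+\beta_ix_i)-\sum_{i\in K}y_i\le u(C^+),\end{aligned}\tag{5}$$

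where $\alpha_iy+\beta_i\le-\psi(y)$ for $0\le y\le u_i$. The coefficient pairs listed in [1] satisfy this condition. So does the pair $(0,-\psi(u_i))$, which gives the reverse cover inequalities of [17].

**Proposition 2.** *Inequality (5) has width $O(n^4)$.*

**Proof.** Let $f$ be the slack of (5), with the constant $u_i$ assigned to arc $i\in C^+$. Put $\bar w_i=u_i$ on $C^+$, $\bar w_i=-u_i$ on $C^-$, and $\bar w_i=0$ elsewhere. For $I\subseteq E$, define
$$h_I(w)=\min_{A\subseteq I\cap Q}\big\{\psi\big(u(A)+\bar w(I)-w\big)-u(A)+\mu|A|\big\}.$$
Subadditivity of $\psi$ gives (2) for all disjoint pairs.

For fixed $|A|$, the expression in braces is nonincreasing in $u(A)$. We may therefore take $A$ to consist of the largest arcs of $I\cap Q$. Hence $h_I$ is a minimum of $O(n^2)$ segments. Since $b-\bar w(E)=\mu$, we also get
$$h_E(b)=\min_{0\le j\le r}\{\psi(W_j-\mu)-V_j\}=0.$$

It remains to check (1).

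- If $i\in C^+$, then $f_i=u_i-y_i$ when $x_i=1$, and $f_i=\psi(u_i)$ when $x_i=0$. In both cases $f_i\ge\psi(u_i-y_i)$. Take $A=\emptyset$.
- If $i\in L^-\cup K$, then $f_i\ge\psi(y_i)$. Take $A=\emptyset$.
- If $i\in L^+\cap Q$ and $x_i=1$, then $f_i=\mu-y_i\ge\psi(u_i-y_i)-u_i+\mu$. Take $A=\{i\}$.
- If $i\in C^-\cap Q$ and $x_i=0$, then $f_i=\mu-u_i$. Take $A=\{i\}$.
- In all other cases $f_i\ge0$ and $\omega_i\ge\bar w_i$. Take $A=\emptyset$. $\square$

### 2.2. Lifting with an arbitrary superadditive function

Partition $N$ into seed arcs $Z$ and lifted arcs $Y$. Fix the net flow of each $i\in Y$ at an integer $\bar w_i\in B_{\{i\}}$. The lifting function of a seed inequality $f_0+f_Z\ge0$ is
$$F(t)=\min\{f_0+f_Z(z):\ z_i\in X_i\ (i\in Z),\ \omega_Z(z)\le b-\bar w(Y)-t\},$$
with $\min\emptyset=+\infty$. For integer $t$, allowing continuous flows does not change this value.

Let $D$ be an interval containing all possible deviations, that is, $\Omega_I-\bar w(I)\subseteq D$ for every $I\subseteq Y$. A *valid superadditive function* is a function $g:D\to\mathbb R$ with $g(0)=0$, $g\le F$, and $g(s)+g(t)\le g(s+t)$ whenever $s,t,s+t\in D$. Sequence independent lifting with $g$ produces the inequalities
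$$f_0+f_Z(z)-\sum_{i\in Y}a_i(z_i)\ge0, \tag{6}$$
where $a_i$ is any affine function with $a_i(z_i)\le g(\omega_i(z_i)-\bar w_i)$ for all $z_i\in X_i$ whose net flow lies in $\Omega_{\{i\}}$.

**Proposition 3.** *Let $q$ be fixed. Suppose that $Z$ can be partitioned into at most $q$ groups so that $\Phi_I$ has $k$ pieces for every subset $I$ of a group. If $g$ has $k$ pieces, then (6) has width $O(k^{2q+4})$.*

**Proof.** Regard $Y$ and $\{0\}$ as two more groups. Define $\tilde h_I=\Phi_I$ for subsets of a seed group, $\tilde h_I(w)=-g(w-\bar w(I))$ for $I\subseteq Y$, and $\tilde h_{\{0\}}=f_0$. Put $\tilde h_\emptyset(0)=0$. Within each group, these functions satisfy (1), and (2) for all disjoint pairs.

For $I\subseteq E$ and $w\in\Omega_I$, let
$$h_I(w)=\min\Big\{\sum_G\tilde h_{I\cap G}(w_G):\ w_G\in B_{I\cap G},\ \sum_Gw_G=w\Big\},$$
where $G$ ranges over the groups. Every term is defined, because
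$$b-w_G=(b-w)+\sum_{G'\ne G}w_{G'}\in B_{E\setminus(I\cap G)}.$$
Condition (1) is inherited. Condition (2) follows by adding two optimal decompositions and applying (2) within each group.

Consider a decomposition of $b$ for $I=E$, and put $t=w_Y-\bar w(Y)$. The slack flow is nonnegative, so the seed groups receive at most $b-\bar w(Y)-t$ in total. These groups and arc $0$ therefore contribute at least $F(t)$, while $Y$ contributes $-g(t)$. Hence $h_E(b)\ge0$.

Finally, $h_I$ is the restriction of a convolution of at most $q+2$ functions with $k$ pieces. $\square$

Now let $\lambda=u(C^+)-u(C^-)-b>0$, and partition $N^-\setminus C^-$ into $L^-$ and $K$ with $u_i>\lambda$ on $L^-$. The *flow cover inequality* is
$$\sum_{i\in C^+}\big(y_i+(u_i-\lambda)^+(1-x_i)\big)-\sum_{i\in L^-}\lambda x_i-\sum_{i\in K}y_i\le b+u(C^-). \tag{7}$$
Its seed arcs are $Z=C^+\cup L^-\cup K$. The arcs of $N^+\setminus C^+$ are lifted from zero, and those of $C^-$ from full capacity. One may take $D=[0,b+u(N^-)]$.

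**Corollary 4.** *Let the seed be a flow cover inequality (7), or any inequality on a bounded number of arcs. If it is lifted with a valid superadditive function having $k$ pieces, then the result has width bounded by a polynomial in $n$ and $k$.*

**Proof.** For a bounded number of arcs, make each arc a group. Its value function has $O(1)$ pieces. For (7), move all constants to $f_0$ and use three groups.

- For $i\in C^+$ with $u_i>\lambda$, we have $f_i=(u_i-\lambda)x_i-y_i$. Thus $\Phi_I(w)=\min_{A\subseteq I}\{(u(A)-w)^+-\lambda|A|\}$. The smallest arcs are optimal for each value of $|A|$, so $\Phi_I$ has $O(n^2)$ pieces.
- For the other arcs of $C^+$ and for $K$, we have $f_i=-\omega_i$. Thus $\Phi_I(w)=-w$.
- For $L^-$, we have $f_i=\lambda x_i$. Thus $\Phi_I$ is monotone and takes at most $n+1$ values.

Proposition 3 now applies. $\square$

The superadditive functions used for flow covers in [1,11] have $O(n)$ pieces. The version in [1] also allows $i\in L^-$ with $u_i\le\lambda$. Compared with placing $i$ in $K$, this adds the nonnegative term $u_ix_i-y_i$ to $f_i$, which preserves every certificate.

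The seed may also be empty. Taking $g$ to be a mixed-integer rounding function then gives rounding cuts, under any complementation of the arcs. Their width is polynomial whenever the ratio of $u(N)$ to the divisor is polynomially bounded.

## 3. Separation

Let $P_k(S)$ be the set of points that satisfy all inequalities of width at most $k$. By Lemma 1, it is a rational polyhedron containing $\operatorname{conv}(S)$.

**Theorem 5.** *There is an algorithm that, given $S$, an integer $k\geq1$ and a rational point $p$, either returns an inequality that is valid for $S$ and violated by $p$, or correctly asserts that $p\in P_k(S)$. Its running time is polynomial in $k$ and the encoding lengths of $S$ and $p$.*

In the next theorem, $R$ plays the role of the LP relaxation of a mixed 0–1 program, and $T_j$ maps its variables to those of a single node relaxation $S_j$.

**Theorem 6.** *Let $R\subseteq\mathbb R^\nu$ be a polytope given by rational inequalities, and let $c\in\mathbb Q^\nu$. Let $S_1,\dots,S_m$ be single node flow sets and $T_1,\dots,T_m$ rational affine maps. Suppose that the linear program*
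$$\zeta=\min\{cp:\ p\in R,\ T_jp\in P_k(S_j),\ j=1,\dots,m\}$$
*is feasible. In time polynomial in $k$ and the input length, one can find one valid inequality $f^j\ge0$ for each $S_j$ such that*
$$\min\{cp:\ p\in R,\ f^j(T_jp)\ge0,\ j=1,\dots,m\}\ge\zeta.$$

By Proposition 2 and Corollary 4, a polynomially bounded $k$ covers all the classes listed in the introduction.

The algorithm partitions each $\Omega_I$ into cells and works as if the unknown certificate were affine on every cell. If it fails to find a cut, it produces a short list of cells, one of which must contain a breakpoint of the certificate. It bisects them all and tries again. The essential point is that the length of this list is bounded independently of the number of cells.

Several ingredients have precedents. Refining a partition in response to a spurious solution is used in dynamic discretization discovery [5], and our counting of refinements resembles Clarkson's argument [7]. Approximating a value function on a geometric grid is standard in approximation schemes; see [13]. The ellipsoid method is run with an incomplete oracle in [6].

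### 3.1. Cells and mixtures

For each $I\in\mathcal T$, partition $\Omega_I$ into intervals, called the *cells of $I$*. We require $\Delta$ to be a cell of $I$ exactly when $b-\Delta$ is a cell of $\bar I$.

An *$I$-mixture* is a possibly fractional vector $(z_i)_{i\in I}$ whose net flow is an integer in $\Omega_I$. It carries a set of cells, its *record*, and it is built by the following rules.

1. A state in $X_i$ with net flow in $\Omega_{\{i\}}$ is an $\{i\}$-mixture with empty record.
2. If $I$ splits into $J$ and $J'$, the concatenation of a $J$-mixture and a $J'$-mixture is an $I$-mixture, provided that its net flow is in $\Omega_I$. Its record is the union of their records.
3. If two $I$-mixtures have net flows in the same cell $\Delta$ of $I$, any convex combination of them with integer net flow is an $I$-mixture. Its record consists of their records and $\Delta$.

A *full mixture* is the concatenation of an $I$-mixture and an $\bar I$-mixture with total net flow $b$. Its record is the union of their records. Every full mixture lies in the box $0\le x\le1$, $0\le y\le u$, although it need not lie in $\operatorname{conv}(S)$.

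**Lemma 7.** *Let $h$ be a certificate for $f$, and let $z$ be a full mixture. Suppose that, for every $I$, the function $h_I$ is affine on each cell of $I$ in the record of $z$. Then $f(z)\ge0$.*

**Proof.** We claim that $f_I(z')\ge h_I(\omega_I(z'))$ for each $I$-mixture $z'$ used to build $z$. Rule 1 gives this by (1), and rule 2 preserves it by (2). Rule 3 preserves it because $f_I$ is affine and $h_I$ is affine on $\Delta$. Now apply (3). $\square$

### 3.2. Testing an inequality

**Proposition 8.** *Given the cells and a rational affine function $f$, one can either prove that $f\ge0$ is valid, or find a full mixture $z$ with $f(z)<0$ whose record has $O(n^6)$ cells. The time is polynomial in the number of cells and the encoding lengths of $S$ and $f$.*

**Proof.** Scale $f$ to have integer coefficients. Let $\Gamma\ge1$ be an integer upper bound on $\sum_i\max|f_i|$, with maxima taken over the box.

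*Tables.* A table for $I\in\mathcal T$ lists, for each cell $\Delta$ of $I$, some $I$-mixtures with net flow in $\Delta$. We call these its entries. On $\Delta$, let $\tau_I$ be the lower convex envelope of the points $(\omega_I(z),f_I(z))$ given by these entries, with value $+\infty$ outside their span. Whenever $\tau_I(w)$ is finite, rule 3 applied to at most two entries gives a mixture with net flow $w$ and value $\tau_I(w)$. We call this mixture the *evaluation at $w$*.

Tables are built in order of increasing $|I|$. For each $I$, we first build a raw table $\hat\tau_I$ and then discard most of it.

For $I=\{i\}$, the raw table lists the open states at the two ends of each cell. It also lists the closed state in the cell containing $0$, if there is one. For arc $0$ it lists the two ends of each cell. Thus
$$\hat\tau_{\{i\}}(\omega_i(z))\le f_i(z)\qquad\text{for every solution }z. \tag{8}$$

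Suppose that $I$ splits into $J$ and $J'$. For every pair consisting of a cell of $J$ and a cell of $J'$, convolve the corresponding convex restrictions of $\tau_J$ and $\tau_{J'}$. Restrict the result to each cell of $I$, and list its breakpoints and the ends of its finite domain. Each listed point is realized by concatenating two evaluations. Hence
$$\hat\tau_I(v+w)\le\tau_J(v)+\tau_{J'}(w)\qquad\text{whenever }v+w\in\Omega_I. \tag{9}$$

Call a table *$(\eta,\gamma)$-accurate* if every solution $z$ satisfies
$$\tau_I(\omega_I(z))\le f_I(z)+\eta\,\big(f(z)^++\gamma\big).$$
We make several passes. Each pass builds $(1,\gamma)$-accurate tables for all $I\in\mathcal T$, and $\gamma$ is halved between passes.

*The initial pass.* Set $\gamma=2\Gamma$. In each cell of a raw table, keep only one entry of smallest net flow and one of largest net flow. This preserves the finite domain. By (8) and (9), $\tau_I(\omega_I(z))$ is then finite for every solution $z$. It is therefore at most $\Gamma\le f_I(z)+2\Gamma$, so the tables are $(1,2\Gamma)$-accurate.

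*A later pass.* Let $\tau^{\rm old}$ denote the tables of the previous pass, which are $(1,2\gamma)$-accurate. Put $\epsilon=1/(8n)$. The new tables are built afresh, starting from the singletons.

After forming $\hat\tau_I$, consider on each cell the function
$$s(w)=\hat\tau_I(w)+\tau^{\rm old}_{\bar I}(b-w).$$
Both summands are convex on the cell, so $s$ is convex and its finite domain is an interval. If $s(w)<0$ for some $w$, return the concatenation of the two evaluations. This is a full mixture on which $f$ is negative.

Otherwise $0\le s\le\Gamma$ on the finite domain. Classify its points by the integer $j\ge0$ for which
$$\gamma(1+\epsilon)^j\le s(w)+\gamma<\gamma(1+\epsilon)^{j+1}.$$
By convexity, each class is a union of at most two intervals. The new table $\tau_I$ keeps only the evaluations of $\hat\tau_I$ at the ends of these intervals.

On one such interval, $\tau_I$ is at most the chord of $\hat\tau_I$. Since $s-\hat\tau_I$ is convex, the gap between $\hat\tau_I$ and its chord is at most the gap between $s$ and its chord. The latter gap at $w$ is at most $\epsilon(s(w)+\gamma)$. Consequently,
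$$\tau_I(w)\le\hat\tau_I(w)+\epsilon\,(s(w)+\gamma)\qquad\text{whenever }s(w)<\infty. \tag{10}$$

*Accuracy.* We prove by induction on $|I|$ that $\tau_I$ is $(4\epsilon(2|I|-1),\gamma)$-accurate. The first parameter is at most one, so this establishes the accuracy required of the pass.

By (8), (9) and the induction hypothesis, the raw table is $(4\epsilon(2|I|-2),\gamma)$-accurate. Fix a solution $z$, and put $w=\omega_I(z)$ and $\sigma=f(z)^++\gamma$. The raw table has error at most $\sigma$ at $z$. The old table for $\bar I$ has error at most $f(z)^++2\gamma\le2\sigma$. Hence
$$s(w)\le f(z)+3\sigma. \tag{11}$$
In particular, $s(w)$ is finite and $s(w)+\gamma\le4\sigma$. By (10), discarding entries adds at most $4\epsilon\sigma$ to the error. This completes the induction.

*Termination.* Stop after the first pass with $\gamma<1/3$. Suppose that no mixture has been returned, and let $z$ be a solution with $f(z)<0$. Then (11) gives
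$$0\le s(w)\le f(z)+3\gamma<f(z)+1.$$
This is impossible because $f(z)$ is an integer. Hence $f\ge0$ is valid.

*Records and running time.* An entry kept for $I$ uses at most two raw entries. Each of these uses at most four entries from the tables of the split. Thus a kept entry is built from at most eight entries one level lower, with at most five further applications of rule 3. There are at most $2\lceil\log_2n\rceil$ levels, so rule 3 is applied $O(8^{2\lceil\log_2n\rceil})=O(n^6)$ times in all.

The old tables determine which net flows are kept, but their entries are never used to build new entries. Records therefore do not accumulate between passes. A returned mixture consists of two evaluations, so its record also has $O(n^6)$ cells.

Each application of rule 3 uses weights with denominator at most $U$. Hence all entries have polynomial encoding length. There are $O(\log(2\Gamma))$ passes, and each table keeps $O(n\log(2\Gamma))$ entries per cell. The convolutions and envelopes are computed from explicit lists of breakpoints, and the ends of the classes are found by binary search. The total time is polynomial. $\square$

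### 3.3. Finding the cuts

We prove both theorems with one search procedure. Let $R\ne\emptyset$, $c$, $S_j$ and $T_j$ be as in Theorem 6, without the feasibility assumption. For a tuple $f=(f^1,\dots,f^m)$ of affine functions, define the Lagrangian bound
$$\Lambda(f)=\min_{p\in R}\Big(cp-\sum_{j=1}^mf^j(T_jp)\Big).$$
We identify $f$ with its coefficient vector in $\mathbb R^d$, and call it valid if each $f^j\ge0$ is valid for $S_j$. Given integers $k,M\geq 1$ and a rational $\theta$, a *witness* is a tuple $f_*$ whose members have width at most $k$, with $\|f_*\|_\infty\le M$ and $\Lambda(f_*)\ge\theta$.

We use the central-cut ellipsoid method [10, Section 3.2] in the following form. Given an initial ball in $\mathbb R^d$ and a smaller radius $\rho$, the method queries rational points. Each query is answered by a closed half-space with that point on its boundary. The number and encoding lengths of the queries are polynomial in $d$ and the encoding lengths of the ball and $\rho$, whatever the answers are. After the last query, no ball of radius $\rho$ inside the initial ball lies in all the half-spaces.

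**Proposition 9.** *Given also a rational $\delta$ with $0<\delta\le1$, one can either find a valid tuple $f$ with $\Lambda(f)\ge\theta-\delta$, or correctly assert that no witness exists. The time is polynomial in $k$ and the encoding length of the other data.*

**Proof.** Choose $0<\rho\le1$ of polynomial encoding length with the following property: perturbing a tuple by at most $\rho$ changes each $f^j$ by less than $\delta/(2m)$, both on $T_jR$ and on the box of $S_j$.

For a witness $f_*$, let $\mathcal B$ be the ball of radius $\rho$ centered at the tuple $(f_*^j+\delta/(2m))_j$. It lies in the ball of radius $d(M+2)$ about the origin, which we use as the initial ball. Every $g\in\mathcal B$ satisfies
$$\Lambda(g)>\theta-\delta,\qquad g^j>f_*^j\ \text{ on the box of }S_j. \tag{12}$$

For each $S_j$, begin with a single cell for every $\Omega_I$. A *round* is one run of the ellipsoid method with the cells held fixed. A query $f$ is treated as follows.

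1. Compute $\Lambda(f)$ and a minimizer $p$. If $\Lambda(f)<\theta-\delta$, answer with the half-space $\{g:\sum_jg^j(T_jp)\le\sum_jf^j(T_jp)\}$.
2. Otherwise apply Proposition 8 to each $f^j$. If all are proved valid, return $f$ and stop.
3. Otherwise we have a full mixture $z$ for some $S_j$ with $f^j(z)<0$. Mark the cells in its record and answer with the half-space $\{g:g^j(z)\ge f^j(z)\}$.

If a round ends without returning a tuple, bisect every marked cell that has at least two points, together with its mirror cell in the complementary set. Then clear the marks and start a new round.

Suppose that a witness $f_*$ exists. Fix a certificate with $k$ pieces for each of its members. A *break* is a pair of consecutive integers lying in different pieces of one of these functions $h_I$. If $n$ and $U$ denote their largest values over the sets $S_j$, there are at most $4mnk$ breaks.

In an unsuccessful round, some half-space fails to contain $\mathcal B$. By (12), this half-space does not come from step 1. Nor does it come from a mixture with $f^j_*(z)\ge0$, since then $g^j(z)>0>f^j(z)$ for all $g\in\mathcal B$. Hence some mixture found in the round has $f^j_*(z)<0$. By Lemma 7, a marked cell contains a break.

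A cell containing a given break can be bisected at most $\lceil\log_2U\rceil$ times before the two integers are separated. Thus, if a witness exists, at most $4mnk\lceil\log_2U\rceil$ rounds are unsuccessful. After one more unsuccessful round, we assert that there is no witness.

The number of queries in a round has a polynomial bound that does not depend on the cells, and each query marks $O(n^6)$ cells. The total number of cells therefore remains polynomial. Proposition 8 gives the time bound. $\square$

**Proof of Theorem 5.** Suppose that $p\notin P_k(S)$. By Lemma 1, $p$ violates an integral inequality $f_*\ge0$ of width at most $k$ and polynomial encoding length. After multiplication by a common denominator of the coordinates of $p$, we have $f_*(p)\le-1$ and $\|f_*\|_\infty\le M$, where $M$ is computable in advance and has polynomial encoding length.

Apply Proposition 9 with $m=1$, $R=\{p\}$, $c=0$, $T_1$ the identity, $\theta=1$ and $\delta=1/2$. If it returns $f$, then $f\ge0$ is valid and $f(p)\le-1/2$. If it asserts that no witness exists, then $p\in P_k(S)$. $\square$

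**Proof of Theorem 6.** By Lemma 1, each $P_k(S_j)$ is described by inequalities of width at most $k$ and polynomial encoding length. Hence $\zeta$ has polynomial encoding length. The linear program also has an optimal dual solution of polynomial encoding length with at most $\nu$ nonzero entries.

For each $j$, combine the inequalities of $P_k(S_j)$ with these multipliers. The resulting tuple $f_*$ has $\Lambda(f_*)\ge\zeta$. Its members have width at most $\nu k$, and its coefficients have a computable bound $M$ of polynomial encoding length. Therefore Proposition 9, with $\nu k$ in place of $k$, returns a tuple whenever $\theta\le\zeta$. Binary search for $\theta$ between $\min_Rcp$ and $\max_Rcp$, to precision $\delta$, gives a valid tuple $f$ with
$$\Lambda(f)\ge\zeta-2\delta.$$

We remove the error by the rounding technique of [10, Chapter 6]. The valid tuples $g$ with $\Lambda(g)\ge\zeta$ are described by one linear inequality for each solution of each $S_j$ and one for each vertex of $R$. There is a computable integer $\Theta$, of polynomial encoding length and independent of $\delta$, with the following property. After multiplication by a positive integer at most $\Theta$, each of these inequalities has the form $ag\ge a_0$ with $(a,a_0)$ integral and $\|a\|_1\le\Theta$. Our tuple satisfies $af\ge a_0-2\Theta\delta$ for each of them.

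Put $H=2^{d^2}(3\Theta)^d$, and use $\delta=1/(6\Theta H)$ in the search above. Simultaneous Diophantine approximation [10, Theorem 5.3.19] finds, in polynomial time, an integer $q$ with $1\le q\le H$ and an integral vector $g$ with $\|qf-g\|_\infty\le1/(3\Theta)$. Then
$$ag-qa_0\ge-\tfrac13-2q\Theta\delta\ge-\tfrac23.$$
The left side is an integer, so it is nonnegative. Thus $g/q$ is valid and $\Lambda(g/q)\ge\zeta$. Every $p\in R$ that satisfies the cuts $g^j(T_jp)\ge0$ has $cp\ge\Lambda(g/q)\ge\zeta$. $\square$

## 4. Concluding remarks

Theorem 5 is consistent with the hardness results in [8,15]. A point may satisfy every inequality of a given class and still lie outside $\operatorname{conv}(S)$. The algorithm may cut off such a point, so it does not decide whether a member of the class is violated. The cut it returns need not define a facet.

The dependence on $k$ cannot be improved to a polynomial in $\log k$ unless P = NP. By Lemma 1, $P_U(S)=\operatorname{conv}(S)$. Such an algorithm would therefore separate over $\operatorname{conv}(S)$ in polynomial time, and hence solve the minimum knapsack problem.

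The results concern worst-case complexity. The polynomials have high degree, and we have not implemented the algorithm. Theorem 6 also takes the list of single node relaxations as given and does not search over row aggregations. We leave open whether the method extends to superadditive functions of a fixed number of rows.
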